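# VOCABULARY SIZE IS NOT VOCABULARY REACH: SHARPER ATTENTION MAKES TEXT PROMPTS UNIVERSAL, UNTIL THE HEAD FREEZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a random Gaussian attention head, the best text prompt of any length was recently shown to be a linear probe whose slope is capped by the vocabulary. That theorem fixes the softmax temperature. We ask whether sharper attention can supply what length cannot. With $V$ tokens, query dimension $r$ and inverse temperature $\beta$, the cap $\log V/\sqrt r$ becomes $\beta(\log V-\beta^2/2)_+/\sqrt r$. The best temperature lowers the vocabulary needed for a linear target from $\log V\asymp r^{1/2}$ to $\log V\asymp r^{1/3}$, with an exact constant. At the original size $\log V\sim s\sqrt r$ the linear floor disappears: when $\beta$ is a fixed fraction of $\beta_c=\sqrt{2\log V}$, text prompts approximate every square-integrable single-index target. Above $\beta_c$ they approximate no nonconstant one. The transition is discontinuous. For the target $\theta z$, the optimal risk jumps from $0$ to exactly $\theta^2/(1+8s^2)$ across a window of width $O(1)$ in $\beta$. All lower bounds are uniform over prompts chosen after seeing the model.

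## 1 INTRODUCTION

A text prompt can only reweight the keys and values that a vocabulary provides. Anonymous (2027) computed the cost of this constraint in a coupled Gaussian attention model. If $\log V/\sqrt r\to s$, the optimal response to an odd target is linear with slope at most $s$, however long the prompt. In that model one integer sets both the dimension and the score normaliser, so a token's logit fluctuates by order one. The result therefore does not say whether the limit belongs to the vocabulary or to this scale.

We free the normaliser and keep everything else. Two effects then compete. A sharper softmax amplifies the small alignment between a key and the task direction. It also amplifies the rest of the key, and averaging that noise away takes many distinct tokens. We determine the balance.

- **What temperature buys** (Section 3.1). The reach grows with $\beta$ up to $\beta_c/\sqrt3$, then falls to zero at $\beta_c$.
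- **When text is universal** (Section 3.2). Some temperature makes text universal exactly when $\log V\ge r^{1/2-o(1)}$.
- **What no prompt can avoid** (Sections 3.2 and 3.3). Above $\beta_c$, a response that depends on the task must also fluctuate with the irrelevant coordinates. We prove this trade-off with its optimal constant.

**Contribution.** The freezing of a softmax over independent Gaussian scores is classical. What is new is the optimum over prompts, which may select exceptional tokens, exploit correlations between keys, and repeat tokens arbitrarily often. The main step shows that none of these freedoms cancels the noise of freezing.

## 2 RELATED WORK, AND WHAT IT LEAVES OPEN

The closest result is Theorem 1 of Anonymous (2027), whose model we use. Its frontier is the case $\beta=1$, with odd targets, of our Theorem 1. It also gives a sufficient prompt length, which we do not pursue. Hsu & Lai (2026) prove universality for *soft* prompts in random attention; a soft prompt can absorb a temperature by rescaling its keys. Ma et al. (2025) show that a fixed finite vocabulary prevents universality in one layer without positional encoding. Yu et al. (2026) prove incompleteness and hardness results for polynomial-length hard prompts. Our vocabulary grows with the dimension and our prompts have unrestricted length, so these statements are compatible with ours.

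The scale $\sqrt{2\log N}$ is the freezing point of Derrida's (1981) random energy model (REM) with $N$ states; see also Ben Arous et al. (2005). Lucibello & Mézard (2024) applied the REM to associative memories, and Giorlandino & Goldt (2025) applied it to attention at initialisation. Critical temperatures for long contexts are studied by Chen et al. (2025), Bruno et al. (2026) and Hayase & Karakida (2026). In that line of work the context is given or sampled. Here it is optimised, and the critical point is set by the vocabulary size.

Our tools are standard: Gaussian integration by parts and interpolation (Talagrand, 2011), Lipschitz extension (McShane, 1934), and polynomials as finite differences of ridge functions (Pinkus, 1999). The estimates in Lemma D.2 are routine REM calculations, included for completeness.

## 3 THEORY

### 3.1 Setting and the closed form

Token $j$ has a key $k_j\in\mathbb R^r$, an offset $o_j$ and a value $c_j$, jointly Gaussian with covariance close to the identity. Appendix A gives the full model. A prompt containing $a_j$ copies of token $j$ answers a query $Y\sim N(0,I_r)$ with

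$$F_a(Y)=\frac{e^{\beta g(Y)}h_0(Y)+\sum_j a_je^{\beta(o_j+k_j^\top Y/\sqrt r)}c_j}{e^{\beta g(Y)}+\sum_ja_je^{\beta(o_j+k_j^\top Y/\sqrt r)}}.$$

Here $g$ and $h_0$ are the query's own logit and value, and $\beta=\beta_r>0$ is deterministic. The target is $f(Z)$, where $Z=u^\top Y$ and $f\in L^2(N(0,1))$ is fixed. Write $f_k=\mathbb E[f(Z)He_k(Z)]/\sqrt{k!}$ for its Hermite coefficients. Let

$$\mathrm{Opt}_r(f)=\inf_a\mathbb E_Y\big(F_a(Y)-f(Z)\big)^2,$$

where $a$ ranges over legal integer counts of any total length. The counts may depend on the weights and the vocabulary, but not on $Y$. Every lower bound below also holds for real masses $a\ge0$.

Throughout, $r\to\infty$ and

$$\ell=\log V\ge r^{1/4},\qquad \ell/\sqrt r\to s\in[0,\infty),\qquad\beta_c=\sqrt{2\ell}.$$

Limits of $\mathrm{Opt}_r$ are in probability. Lower bounds pass to smaller vocabularies by monotonicity.

**Theorem 1 (Temperature–vocabulary frontier).** *Suppose that $s=0$ or that $\beta=o(\beta_c)$, and that*

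$$\sigma_r:=\frac{\beta\,(\ell-\beta^2/2)_+}{\sqrt r}\longrightarrow\sigma<\infty .$$

*Then for every $f$,*

$$\mathrm{Opt}_r(f)\longrightarrow \operatorname{Var}f-f_1^2+\big(|f_1|-\sigma\big)_+^2 .$$

Maximising $\sigma_r$ over $\beta$ gives the following.

**Corollary 2 (The best temperature).** *Let $\ell/r^{1/3}\to\kappa<\infty$. Then $\beta=\beta_c/\sqrt3$ is asymptotically optimal for every target, and its reach is $(2\kappa/3)^{3/2}$. Some temperature attains the linear floor $\operatorname{Var}f-f_1^2$ if and only if $\kappa\ge\frac32|f_1|^{2/3}$.*

At $\beta=1$, the same vocabulary does asymptotically no better than a constant predictor.

### 3.2 The linear floor disappears, then the head freezes

**Theorem 3 (Universality and the freezing jump).** *Let $s>0$.*

*(i) If $\beta/\beta_c\to b\in(0,1)$, then $\mathrm{Opt}_r(f)\to0$ for every $f$.*

*(ii) If $\beta-\beta_c\to+\infty$, at any rate, then for every $f$,*

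$$\mathrm{Opt}_r(f)\ \ge\ \sum_{k\ge1}\frac{k}{k+8s^2}\,f_k^2-o_{\Pr}(1).$$

*This part also holds for $s=0$.*

*(iii) If $f(z)=\theta z$ and $\beta/\beta_c\to1$, then*

$$\mathrm{Opt}_r(f)\longrightarrow\begin{cases}0,&\beta-\beta_c\to-\infty,\\[2pt] \theta^2/(1+8s^2),&\beta-\beta_c\to+\infty.\end{cases}$$

Part (i) holds for arbitrarily small $s>0$. For $\tanh$, it removes both the reach penalty and the floor $0.0274$ found at $\beta=1$. Part (iii) shows that the constant $8$ in (ii) is optimal. It also places the transition within $O(1)$ of $\beta_c$, although $\beta_c\asymp r^{1/4}$.

The collapse is specific to text. Soft prompts obeying the same norm bound are universal at every $\beta\ge1$ (Appendix D).

**Corollary 4 (The vocabulary needed for universality).** *There is a temperature sequence for which $\mathrm{Opt}_r(f)\to0$ for every $f$ if and only if $\ell=r^{1/2-o(1)}$.*

### 3.3 Why no prompt avoids freezing

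**Proof sketch.** Let $t_j=u^\top k_j$, and let $\pi_j$ be the attention weight of token $j$. Define

$$m_j=1-\mathbb E[\pi_j^2\mid Z]\big/\mathbb E[\pi_j\mid Z].$$

This is near one if the token only receives attention as a small part of a large average. Every prompt satisfies, for almost all of its attention mass,

$$c_j^2+t_j^2+\beta^2m_j^2\le(1+o(1))\,2\log V.\tag{1}$$

Thus a large value, alignment with the task, and averaging all draw on one budget (Lemma B.1).

A token can save on the third term by having $m_j<1$. It then contributes noise $c_j^2\,\mathbb E\pi_j^2$, and Lemma B.2 shows that other tokens cannot cancel it. In the regime of Theorem 1 this saving never pays. The slope $\beta c_jt_j/\sqrt r$ is then maximised on the disc $c_j^2+t_j^2\le2\log V-\beta^2$, which gives $\sigma_r$.

Above $\beta_c$, (1) forces $m_j<1$. Together the two lemmas give an inequality of Cramér–Rao type, up to vanishing errors:

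$$\Big(\frac{d}{dz}\mathbb E[F_a\mid Z=z]\Big)^2\le8s^2\operatorname{Var}(F_a\mid Z=z).$$

A Hermite expansion turns this into Theorem 3(ii). Two barely frozen groups of tokens attain equality. Appendices A–D give the complete proofs.

## 4 DISCUSSION AND LIMITATIONS

In this model a vocabulary ceiling must be quoted together with a logit scale. As attention sharpens, one vocabulary first limits text to a capped linear probe, then makes it universal, and finally leaves positive error on every nonconstant target.

We do not determine the exact frozen risk for nonlinear targets or for $\beta/\beta_c\to b>1$; there Theorem 3(ii) is only a lower bound. The profile inside the $O(1)$ window is also open. Our attaining prompts are very long, and we have not optimised their length. The results concern one random head without positional encoding and make no prediction about a pretrained model.

## A THE MODEL AND ONE GOOD EVENT

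**The model.** The matrices $W_Q,W_K,W_V\in\mathbb R^{r^2\times r^2}$ have independent $N(0,r^{-2})$ entries. The embeddings $E_1,\dots,E_V$ are independent $N(0,I_{r^2})$, and a token is legal if $\|E_j\|\le2r$. The query embedding is $x(Y)=\sqrt rJ_pY+rJ_n$, where $[J_p,J_n]$ consists of $r+1$ distinct coordinate vectors. An embedding $E$ has logit $\beta\,x(Y)^\top W_Q^\top W_KE/r$, and its value is the last coordinate of $W_VE$. The query also attends to itself, which gives

$$g(Y)=Y^\top AY+\xi^\top Y+g_0,\qquad h_0(Y)=\nu+v^\top Y,$$

with $A$ symmetric. The unit vector $u$ is chosen from the weights alone by the selector of Anonymous (2027).

We use the following facts from Appendix B of that paper; see its (4.2), (4.3), (4.7) and (7.10). Given the weights, the marks $(k_j,o_j,c_j)$ are i.i.d. $N(0,\Sigma)$. With probability tending to one, the selector succeeds and every token is legal. Moreover,

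$$\|\Sigma-I\|_{\rm op},\ \|A\|_{\rm op},\ |u^\top\xi|,\ |u^\top v|=O_{\Pr}(r^{-1/2}),\qquad |g_0|,\ |\nu|,\ \|v\|=O_{\Pr}(1).$$

We also have $\|\xi\|^2\to2$. Indeed, given $W_QJ_n$ and $W_KJ_n$, the vector $\xi$ is centred Gaussian with covariance $(\|W_QJ_n\|^2+\|W_KJ_n\|^2)I_r/r$.

It therefore suffices to fix weights for which these bounds hold with some constant and $\|\xi\|^2\in[1.9,2.1]$. Constants $C$ may depend on that constant and on $s$. They never depend on the prompt.

**The vocabulary.** Write $Y=X+Zu$ with $X$ standard Gaussian on $u^\perp$, and set

$$t_j=u^\top k_j,\qquad x_j=\frac{k_j-t_ju}{\sqrt r},\qquad\tau_j=\frac{\beta t_j}{\sqrt r},\qquad\eta=C_0\sqrt{\ell/r}.$$

The logit of token $j$ is $\beta o_j+\beta\langle x_j,X\rangle+\tau_jZ$. Note that $\eta=O(r^{-1/4})$ and $\eta\beta_c=O(1)$. Let $x_0$ be the normalised projection of $\xi$ onto $u^\perp$.

For large $C_0$, with probability tending to one, for all $i\ge0$ and $j\ge1$,

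$$|\langle x_i,x_j\rangle-\delta_{ij}|\le\frac\eta4,\quad|\langle v,x_j\rangle|\le\eta,\quad c_j^2+t_j^2\le3\ell,\quad\sum_{j=1}^Ve^{(c_j^2+t_j^2)/2}\le rV.\tag{A.1}$$

The first three bounds follow from Gaussian and chi-square tails and a union bound. On the disc $c^2+t^2\le3\ell$, the density of $(c_j,t_j)$ is within a constant factor of the standard density, because $\ell\|\Sigma-I\|_{\rm op}=O(1)$. Each summand in the last bound, restricted to that disc, thus has mean $O(\ell)$, and Markov's inequality applies.

**Taming the self term.** On (A.1), consider the compact convex set

$$\mathcal G=\Big\{w:\ \|w\|\le r,\ \ |\langle w,u\rangle|\le\tfrac{\log r}{\sqrt r},\ \ \langle w,x_0\rangle\ge1,\ \ \max_{j\ge1}|\langle w,x_j\rangle|\le\eta\Big\}.$$

We have $\nabla g=\xi+2AY$, and $\langle AY,x\rangle$ is centred Gaussian with variance $O(\|x\|^2/r)$. For large $C_0$, the convex set $\mathcal C=\{y:\nabla g(y)\in\mathcal G\}$ therefore has Gaussian measure at least $1-r^{-2}$.

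Let $\psi$ be the support function of $\mathcal G$. On $\mathcal C$ we have $g(y)-g(y')\le\psi(y-y')$. Hence the extension $\inf_{y'\in\mathcal C}[g(y')+\psi(y-y')]$ equals $g$ on $\mathcal C$, is Lipschitz, and has gradient in $\mathcal G$ almost everywhere.

In Appendices B and C we work on (A.1), replace $g$ by this extension, and clip $h_0$ to $[-\log r,\log r]$. After clipping, all responses are bounded by $\sqrt{3\ell}$. The two changes therefore move $F_a$ by $o(1)$ in $L^2$, uniformly in $a$ and $\beta$.

## B TWO LEMMAS THAT HOLD FOR EVERY PROMPT

Fix masses $a\ge0$, discard tokens of zero mass, and write $F=F_a$. Let $\pi_0$ be the attention weight of the query and $\pi_j$ that of token $j$. Let $\mathbb E_z$ denote expectation over $X$ at $Z=z$. Define

$$p_j=\mathbb E_z\pi_j,\qquad q_j=\mathbb E_z\pi_j^2,\qquad m_j=1-q_j/p_j\in(0,1).$$

Sums run over $j\ge1$ unless stated otherwise. All estimates hold for large $r$, uniformly in $a$ and in almost every $z$.

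Call token $j$ *regular* if $p_j\ge r^{-11}V^{-1}e^{(c_j^2+t_j^2)/2}$.

**Lemma B.1 (The budget).** *With $\Delta=C(\ell\eta+\log r)$:*

*(a) every regular token satisfies $c_j^2+t_j^2+\beta^2m_j^2\le\beta_c^2+\Delta$;*

*(b) $\sum_{j\ \mathrm{irregular}}p_j(1+\beta m_j)\le r^{-9}$;*

*(c) $\beta\,\mathbb E_z\pi_0(1-\pi_0)\le2$.*

*Proof.* Put $x_i'=x_i$ for $i\ge1$ and $x_0'=\nabla_Xg$. For every $j\ge0$, Gaussian integration by parts gives

$$\mathbb E_z\pi_j\langle x_j,X\rangle=\beta\sum_{i\ge0,\ i\ne j}\mathbb E_z\pi_i\pi_j\langle x_j,x_j'-x_i'\rangle\ \ge\ \beta(1-2\eta)\,\mathbb E_z\pi_j(1-\pi_j).$$

For $j=0$ the left side is at most $1$, which proves (c).

For $j\ge1$, apply Jensen's inequality under the density $\pi_j/p_j\le1/p_j$. For every $\lambda>0$,

$$\lambda\,\mathbb E_z\pi_j\langle x_j,X\rangle/p_j\le\log(1/p_j)+\lambda^2\|x_j\|^2/2.$$

Optimising over $\lambda$ yields

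$$\beta^2m_j^2\le(1+C\eta)\,2\log(1/p_j).\tag{B.1}$$

For a regular token, $2\log(1/p_j)\le2\ell+22\log r-c_j^2-t_j^2$. This proves (a).

By (A.1), irregular tokens have total mass at most $r^{-10}$. By (B.1), $\beta p_jm_j$ is at most $4\sqrt\ell\,p_j$ if $p_j\ge V^{-4}$, and at most $2V^{-2}$ otherwise. Summing proves (b). □

**Lemma B.2 (Noise cannot be cancelled).** *Let $16<K\le\beta$ and $K^2\eta\le1$. Let $y_1,\dots,y_V$ be constants, and let $y_0$ be $h_0$ minus a constant. Then*

$$\mathbb E_z\Big(\sum_{j\ge0}\pi_jy_j\Big)^2\ \ge\ \Big(1-\frac{16}K\Big)\sum_jq_jy_j^2-CK^2\eta\Big(\sum_jp_jy_j^2+1+\sup y_0^2\Big).$$

*Proof.* We first treat independent weights. We then resample a small part of $X$ to reduce to that case.

**Independent weights.** Suppose $\pi_j=\omega_j/\sum_{i\ge0}\omega_i$, where $\omega_0>0$ and $y_0$ are constant and $\omega_j=A_je^{KG_j}$, with $A_j>0$ and independent standard normal $G_j$. Put $\phi_j(\lambda)=\mathbb Ee^{-\lambda\omega_j}$ and $L_j=\prod_{i\ge0,\,i\ne j}\phi_i$.

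Use the identity $x^{-2}=\int_0^\infty\lambda e^{-\lambda x}d\lambda$. Under the tilt $e^{-\lambda\sum_i\omega_i}$ the weights remain independent, and a second moment is at least a variance. Therefore

$$\mathbb E\Big(\sum_{j\ge0}\pi_jy_j\Big)^2\ge\sum_jy_j^2\int_0^\infty\lambda L_j\Big(\phi_j''-\frac{\phi_j'^2}{\phi_j}\Big)d\lambda,\qquad\mathbb E\pi_j^2=\int_0^\infty\lambda L_j\phi_j''\,d\lambda.$$

Since $L_j$ is nonnegative and decreasing, the lemma follows in this case, without its last term, once we show

$$\int_0^T\lambda\frac{\phi'^2}{\phi}\,d\lambda\le\frac{16}K\int_0^T\lambda\phi''\,d\lambda\qquad\text{for all }T>0.\tag{B.2}$$

By scaling, take $\omega=e^{KG}$. For an independent copy $\omega'$,

$$\mathbb E\big[(\omega'/\omega)\mathbf 1_{\omega'\le\omega}\mid\omega\big]\le\frac1{K\sqrt{2\pi}}.$$

Hence $\phi'^2\le2\,\mathbb E[\omega\omega'e^{-\lambda\omega}\mathbf 1_{\omega'\le\omega}]\le\phi''/K$. Also $\phi\ge1/(2e)$ on $[0,1]$. This proves (B.2) for $T\le1$.

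For $T>1$, the integral on the right is at least

$$\mathbb E[1-(1+\omega)e^{-\omega}]\ge\tfrac12(1-2/e)>\tfrac18.$$

Integration by parts and Cauchy–Schwarz give $\lambda|\phi'|=K^{-1}|\mathbb E\,Ge^{-\lambda\omega}|\le\sqrt\phi/K$. So the left side of (B.2) is at most $K^{-1}\int_0^\infty|\phi'|/\sqrt\phi=2/K$. This completes (B.2).

**Interpolation.** Write $X=\sqrt{1-\epsilon^2}X'+\epsilon X''$, with $\epsilon=K/\beta$ and independent standard $X',X''$. For $\vartheta\in[0,1]$, replace the term $K\langle x_j,X''\rangle$ in each token logit by

$$K\big(\vartheta\langle x_j,X''\rangle+\sqrt{1-\vartheta^2}\,G_j\big),$$

with fresh independent standard normal $G_j$. Leave $g$ and $y_0$ unchanged. At $\vartheta=1$ we have the actual head. At $\vartheta=0$, conditionally on $X',X''$, we have the independent case.

Let $\Phi$ be any of

$$\Psi=\sum_j\pi_jy_j^2,\qquad\sum_j\pi_j^2y_j^2,\qquad\Big(\sum_{j\ge0}\pi_jy_j\Big)^2,$$

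and let $\partial_j$ differentiate in the $j$th logit. Integration by parts gives

$$\begin{aligned}\frac d{d\vartheta}\mathbb E\Phi={}&K^2\vartheta\sum_{i,j\ge1}(\langle x_i,x_j\rangle-\delta_{ij})\,\mathbb E\partial_i\partial_j\Phi\\&+K^2\sum_j\mathbb E\langle x_j,\nabla g\rangle\partial_0\partial_j\Phi+K\epsilon\sum_j\mathbb E\langle x_j,\nabla h_0\rangle\partial_{y_0}\partial_j\Phi.\end{aligned}$$

The three geometric coefficients are each at most $\eta$ in absolute value. If $\Pi$ is a product of one or two attention weights, the identity $\partial_i\pi_j=\pi_j(\delta_{ij}-\pi_i)$ gives

$$\sum_{i\ge0}|\partial_i\Pi|\le4\Pi,\qquad\sum_{i,j\ge0}|\partial_i\partial_j\Pi|\le20\Pi.$$

Thus, for all three choices of $\Phi$,

$$\Big|\frac d{d\vartheta}\mathbb E\Phi\Big|\le CK^2\eta\,\big(\mathbb E\Psi+1+\sup y_0^2\big).$$

Gronwall's inequality for $\Phi=\Psi$ bounds the last factor, along the whole path, by a constant times its value at $\vartheta=1$. Integrating for the other two choices transfers the independent inequality with the stated error. □

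## C LOWER BOUNDS, UNIFORMLY OVER ALL MASSES

Put

$$\mu(z)=\mathbb E_zF,\qquad w(z)=\mathbb E_z(F-\mu)^2,\qquad H(z)=1+\mathbb E_zF^2.$$

The risk equals $\|f-\mu\|_2^2+\mathbb Ew(Z)$. Prompts with $\|F\|_2>2\|f\|_2+1$ already satisfy every claimed lower bound. We may therefore assume $\mathbb EH(Z)=O(1)$.

The function $\mu$ is Lipschitz. With $\tau_0=\beta\langle\nabla g,u\rangle$, we have $|\tau_j|\le\beta\eta$ for all $j\ge0$, and

$$\mu'(z)=\sum_j\tau_j\,\mathbb E_z\pi_j(c_j-F)+\mathbb E_z\tau_0\pi_0(h_0-F)+O(r^{-1/2}).\tag{C.1}$$

### The frozen phase

**Proposition C.1 (Slope costs noise).** *If $\beta-\beta_c\to\infty$, then $\mu'(z)^2\le8s^2w(z)+o(1)H(z)$.*

*Proof.* In this proof set

$$\beta_+=\sqrt{\beta_c^2+\Delta},\qquad b=\beta/\beta_+,\qquad\gamma=1-1/b,\qquad\Lambda=\beta_+^4/r.$$

Then $\beta_+=\beta_c+O(1)$ and $\Lambda\to4s^2$. Since $\eta\beta_+=O(1)$ and $\beta-\beta_+\to\infty$, we have $b>1$ and $\gamma/\eta\to\infty$. Choose $K\to\infty$ with $K\le\log r$ and $K^2\eta/\gamma\to0$.

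For a regular token, Lemma B.1(a) gives

$$\rho_j:=bm_j\in[0,1],\qquad m_j\tau_j^2\le\Lambda b\rho_j(1-\rho_j^2).\tag{C.2}$$

**The size of the values.** Let $\bar c_j=c_j-\mu$ and $\bar c_0=h_0-\mu$. Put $T=\sum_jp_j\bar c_j^2$ and $Q=\sum_jq_j\bar c_j^2$. Regular tokens have $m_j\le1/b$, so Lemma B.1(b) gives

$$T\le Q/\gamma+r^{-8},\qquad\beta\sum_jp_jm_j\bar c_j^2\le\beta_+T+r^{-8}.\tag{C.3}$$

Apply Lemma B.2 with $y_j=\bar c_j$, and use (C.3) to absorb the term $K^2\eta T$. This gives

$$Q\le w+o(H),\qquad K^2\eta T=o(H).\tag{C.4}$$

**The self term is negligible.** Use Lemma B.1(c), Cauchy–Schwarz, the bound $\mathbb E_z\pi_0\pi_j\le p_jm_j$, and (C.3). They give

$$U:=\beta\eta\sum_j\mathbb E_z\pi_0\pi_j|\bar c_j-\bar c_0|\le\eta\Big[2(\log r+|\mu|)+\sqrt{2(\beta_+T+1)}\Big].$$

Since $\eta^2\beta_+T\le C\eta T=o(H)$, we have $U=o(\sqrt H)$. The second term of (C.1) is at most $U$ in absolute value.

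**The case $b\le4.4$.** Here $|\tau_j|\le C$. With $\bar\tau=\sum_j\pi_j\tau_j$, (C.1) becomes

$$\mu'=\sum_jp_j\tau_j\bar c_j-\mathbb E_z\bar\tau(F-\mu)+o(\sqrt H).$$

For any real $\lambda$, apply Lemma B.2 with $y_j=\bar c_j+\lambda\tau_j$ and $y_0=\bar c_0$. By (C.4) and $\mathbb E_z\bar\tau^2\le\sum_jp_j\tau_j^2$,

$$w+2\lambda\,\mathbb E_z\bar\tau(F-\mu)+\lambda^2\sum_jp_j\tau_j^2\ \ge\ \sum_jq_jy_j^2-o(H+\lambda^2).$$

Combining the last two displays gives

$$2\lambda\mu'\le w+\sum_jp_j\big[2\lambda\tau_jy_j-\lambda^2\tau_j^2-(1-m_j)y_j^2\big]+o(H+\lambda^2).$$

Irregular tokens contribute $O(r^{-9}(\ell+\lambda^2))$. For a regular token, maximise the bracket over $y_j$ and use (C.2). The bracket is at most

$$\lambda^2\frac{m_j\tau_j^2}{1-m_j}\le\lambda^2\Lambda\,\frac{b^2\rho_j(1-\rho_j^2)}{b-\rho_j}\le2\Lambda\lambda^2.$$

The last step is the inequality $b^2\rho(1-\rho^2)+2\rho\le2b$ for $\rho\in[0,1]$. By convexity in $b$ it suffices to check the endpoints. At $b=1$ it reads $3\rho-\rho^3\le2$. At $b=4.4$ the left side is $21.36\rho-19.36\rho^3$, whose maximum is less than $8.64<8.8$.

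We have shown $2\lambda\mu'\le w+(2\Lambda+o(1))\lambda^2+o(H)$ for every $\lambda$. Optimising over $\lambda$ proves the proposition in this case.

**The case $b>4.4$.** Symmetrising (C.1) gives

$$\mu'=\frac12\sum_{i,j\ge1,\ i\ne j}\mathbb E_z[\pi_i\pi_j](\bar c_i-\bar c_j)(\tau_i-\tau_j)+O(U+r^{-1/2}).$$

By Cauchy–Schwarz, the square of the main term is at most

$$4\Big(\beta\sum_jp_jm_j\bar c_j^2\Big)\Big(\frac1\beta\sum_jp_jm_j\tau_j^2\Big)\le4(\beta_+T+r^{-8})\Big(\frac{2\Lambda}{3\sqrt3\,\beta_+}+r^{-9}\Big).$$

Here we used (C.2), (C.3), Lemma B.1(b) and $\max_{[0,1]}\rho(1-\rho^2)=2/(3\sqrt3)$. Since $\gamma\ge17/22$, (C.3) and (C.4) give $T\le\frac{22}{17}w+o(H)$. Finally $\frac8{3\sqrt3}\cdot\frac{22}{17}<2$, so $\mu'^2\le2\Lambda w+o(H)$. □

**Proof of Theorem 3(ii).** Let $\mu_k$ be the Hermite coefficients of $\mu$. Integrating Proposition C.1 gives

$$\sum_kk\mu_k^2\le8s^2\,\mathbb Ew(Z)+o(1).$$

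If $s=0$, then $\mu$ is asymptotically constant and the claim follows. If $s>0$, the risk is at least

$$\sum_{k\ge1}\Big[(f_k-\mu_k)^2+\frac{k\mu_k^2}{8s^2}\Big]-o(1).$$

Minimising each term over $\mu_k$ gives $kf_k^2/(k+8s^2)$. □

### The lower bound in Theorem 1

Pass to a subsequence on which $\beta/\beta_c\to b\in[0,\infty]$. If $b>1$, then $s=\sigma=0$ and Theorem 3(ii) applies. Suppose $b\le1$. Since $s=0$ or $b=0$, we have $\beta\eta\to0$.

**The slope budget.** We claim

$$\sum_jp_jc_j^2\tau_j^2\le\sigma^2+o(H).\tag{C.5}$$

Irregular tokens contribute $o(1)$. If $b=0$, every regular token has $|c_j\tau_j|\le\beta(\beta_c^2+\Delta)/(2\sqrt r)=\sigma+o(1)$, which proves the claim.

Now let $0<b\le1$, so that $s=0$. Put $R^2=(\beta_c^2-\beta^2)_++\Delta$. Since $\beta\Delta/\sqrt r\to0$, we have $\beta R^2/(2\sqrt r)\to\sigma$. For regular tokens, Lemma B.1(a) gives

$$c_j^2+t_j^2\le R^2+2\beta^2(1-m_j).\tag{C.6}$$

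Multiply by $\beta^2c_j^2/r$ and use $c_j^2(R^2-c_j^2)\le R^4/4$. This gives

$$c_j^2\tau_j^2\le\sigma^2+o(1)+\frac{2\beta^4}r(1-m_j)c_j^2.$$

Since $\beta^4/r\to0$, it remains to prove $\sum_jq_jc_j^2=O(H)$. Lemma B.2 with $K=32$ gives

$$\tfrac12\sum_jq_jc_j^2\le H+C_1\eta\sum_jp_jc_j^2.$$

Tokens with $1-m_j\ge4C_1\eta$ contribute at most $\frac14\sum_jq_jc_j^2$ to the right side. By (C.6), the other regular tokens contribute $O(\eta R^2+\beta^2\eta^2)$. This is $O(1)$ because $\eta\asymp\beta/\sqrt r$. Irregular tokens again contribute $o(1)$, and (C.5) follows.

**Linearity of the mean response.** Let $D(z)=\sum_jp_j(z)c_j\tau_j$. By (C.1),

$$|\mu'-D|\le\beta\eta\,\mathbb E_z(|F|+|h_0|)+O(r^{-1/2}),$$

so $\|\mu'-D\|_2\to0$. Also $|p_j'|\le2\beta\eta\,p_j$, so (C.5) gives $\|D'\|_2\to0$ and $\|D\|_2\le\sigma+o(1)$.

Two applications of the Gaussian Poincaré inequality now give $\|\mu-\mu_0-dZ\|_2\to0$, where $d=\mathbb ED(Z)$ satisfies $|d|\le\sigma+o(1)$. The risk is therefore at least $\operatorname{Var}f-f_1^2+(f_1-d)^2-o(1)$, as required. □

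### Necessity in Corollary 4

Suppose $\ell\le r^{1/2-\delta}$ along a subsequence. Fix $k>1/(4\delta)$ and take $f=He_k/\sqrt{k!}$. Where $\beta\ge2\beta_c$, Theorem 3(ii) gives risk at least $1-o(1)$.

Where $\beta\le2\beta_c$, evaluate $g$ and $h_0$ at $X$ instead of $Y$. This changes $F$ by $O(\ell\log r/\sqrt r)=o(1)$ in $L^2$. The derivative $\partial_z^kF$ is then a joint cumulant, under the attention weights, of the value and $k$ copies of the logit slope. Hence

$$|\partial_z^kF|\le C_k\sqrt\ell\,(\beta\eta)^k=O(r^{1/4-k\delta}).$$

Thus $\mathbb E[F\,He_k(Z)]=\mathbb E\,\partial_z^kF\to0$, and the risk is again at least $1-o(1)$. □

## D ATTAINMENT BY LEGAL INTEGER PROMPTS

We return to the unmodified head.

### Reduction to independent energies

Let $\beta\le2\beta_c$. Take a fixed number of points $(c_\alpha,t_\alpha)$, depending on $r$, with $c_\alpha^2+t_\alpha^2\le\varrho^2$. Put

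$$\tau_\alpha=\beta t_\alpha/\sqrt r,\qquad N=\lfloor Ve^{-\varrho^2/2}r^{-4}\rfloor,\qquad B=\sqrt{2\log N},$$

and assume $N\to\infty$. Then $B^2=\beta_c^2-\varrho^2-O(\log r)$. With independent standard normals $G_{\alpha i}$, independent of $Z$, define

$$S_\alpha=\sum_{i\le N}e^{\hat\beta G_{\alpha i}},\qquad F^\circ=\frac{\sum_\alpha c_\alpha e^{\tau_\alpha Z}S_\alpha}{\sum_\alpha e^{\tau_\alpha Z}S_\alpha}.$$

**Lemma D.1.** *There are events $\mathcal E_r$, of probability tending to one, such that*

$$\mathbb E[\mathrm{Opt}_r(f);\mathcal E_r]^{1/2}\le\sup_{|\hat\beta/\beta-1|\le\log r/\sqrt r}\|F^\circ-f(Z)\|_2+o(1).$$

*Proof.* Split the vocabulary into nearly equal parts, one for each $\alpha$. In part $\alpha$, the number of tokens with $(c_j,t_j)$ within $1/r$ of $(c_\alpha,t_\alpha)$ is binomial with mean at least $r^2N/C$. Let $\mathcal E_r$ be the event that every part contains $N$ such tokens and all tokens are legal. Select the first $N$ in each part. The selection depends only on the pairs $(c_j,t_j)$.

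Give each selected token the count $\lfloor Me^{-\beta o_j}\rfloor$ and let $M\to\infty$. By dominated convergence, the response tends in $L^2$ to the softmax average over these tokens, with no offsets and no self term. Its risk therefore bounds $\mathrm{Opt}_r$ on $\mathcal E_r$.

Given the pairs $(c_j,t_j)$, Gaussian regression gives $x_j=c_je+t_je'+x_j^\circ$. Here $e,e'$ are fixed vectors of norm $O(1/r)$. The $x_j^\circ$ are i.i.d. $N(0,\Gamma/r)$, with $\|\Gamma-I_{u^\perp}\|_{\rm op}=O(r^{-1/2})$.

Replace each $x_j$ by $x_j^\circ$ and each $(c_j,t_j)$ by its centre. The values change by at most $1/r$, and the largest logit change has $L^2$ norm $O(\ell/r)$. Since the values are $O(\sqrt\ell)$, the response changes by $O(\ell^{3/2}/r)=o(1)$.

Given $X$, the variables $\beta\langle x_j^\circ,X\rangle$ are i.i.d. $N(0,\hat\beta^2)$, where $\hat\beta^2=\beta^2X^\top\Gamma X/r$. This $\hat\beta$ lies in the stated range except with probability $r^{-2}$, and the exception contributes $o(1)$. □

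The range in the lemma has $\hat\beta=\beta+o(1)$, and all estimates below are uniform over it. If $\mathbb E[\mathrm{Opt}_r;\mathcal E_r]\le R+o(1)$ and $\mathrm{Opt}_r\ge R-o_{\Pr}(1)$, then nonnegativity gives $\mathrm{Opt}_r\to R$ in probability. It thus suffices to bound the risk of $F^\circ$.

**Lemma D.2 (REM estimates).** *Let $S=\sum_{i\le N}e^{\beta G_i}$, $y=B-\beta$, and $I_N=\mathbb E\sum_i(e^{\beta G_i}/S)^2$. For large $N$:*

*(a) if $y\ge0$, then $\mathbb E|S/\mathbb ES-1|\le2e^{-y^2/4}$;*

*(b) if $0\le y\le\beta/4$, then $I_N\le C(e^{-y^2/2}/\beta+e^{-\beta})$;*

*(c) if $-B\le y<0$, then $\beta I_N\le|y|+C\log B/|y|$.*

*Proof.* We have $\mathbb ES=e^{(B^2+\beta^2)/2}$. The part of $S/\mathbb ES$ coming from $G_i\le\beta+x$ has mean $\Pr(G\le x)$ and variance at most $\exp(\beta^2/2+\beta x-B^2/2)$. Taking $x=y$ bounds the left side of (a) by $2\Pr(G>y)+e^{-y^2/4}$, which proves (a).

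For (b), take $x=-1$. Chebyshev's inequality gives $S\ge\mathbb ES/10$ except with probability $Ce^{-\beta}$. Write $\mathbb ES=e^{\beta T}$, so that $T=B+y^2/(2\beta)\in[\beta,1.3\beta]$. Then

$$I_N\le Ce^{-\beta}+100N\,\mathbb E\min\{1,e^{2\beta(G-T)}\}\le Ce^{-\beta}+100Ne^{-T^2/2}\Big(\frac1T+\frac1{2\beta-T}\Big).$$

Since $T^2-B^2\ge y^2$, part (b) follows.

For (c), the function $\varphi(\beta)=\mathbb E\log S$ is convex, and integration by parts gives $\varphi'(\beta)=\beta(1-I_N)$. Jensen's inequality gives $\varphi(B)\le B^2$. The standard estimate for a Gaussian maximum gives $\varphi(\beta)\ge\beta(B-C\log B/B)$. Hence

$$\varphi'(\beta)\ge\frac{\varphi(\beta)-\varphi(B)}{|y|}\ge B-\frac{2C\log B}{|y|}.\qquad\square$$

### Two groups of tokens

Use the points $(f_0\pm c,\pm t)$. Suppose that $\tau=\beta t/\sqrt r\to0$ and that $c\tau=d$ is fixed. With $W=(S_+-S_-)/(S_++S_-)$,

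$$F^\circ=f_0+c\,\frac{W+\tanh\tau Z}{1+W\tanh\tau Z}.$$

The variable $W$ is symmetric and independent of $Z$. The reciprocal of the denominator differs from $1$ by at most $e^{2\tau|Z|}-1$. So whenever $c^2\mathbb EW^2=O(1)$, we have $F^\circ=f_0+dZ+cW+o(1)$ in $L^2$, and

$$\|F^\circ-f\|_2^2=\operatorname{Var}f-f_1^2+(f_1-d)^2+c^2\,\mathbb EW^2+o(1).\tag{D.1}$$

We have two bounds on the noise:

$$\mathbb EW^2\le I_{2N},\qquad\mathbb EW^2\le4\,\mathbb E|S_+/\mathbb ES_+-1|.\tag{D.2}$$

For the first, $W$ is a balanced signed sum of $2N$ exchangeable weights, so the off-diagonal terms of $\mathbb EW^2$ have negative total. The second follows from $W^2\le|W|\le2\sum_\pm|S_\pm/\mathbb ES_\pm-1|$.

**Below the critical point.** Suppose $\beta_c-\beta\to\infty$ and $|d|<\liminf\sigma_r$. Take $t^2=|d|\sqrt r/\beta$ and $c=\operatorname{sign}(d)\,t$. Then $c\tau=d$ and $\tau^2=|d|\beta/\sqrt r\to0$.

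Put $P=\beta_c^2-\beta^2$. We have $P\ge\beta_c\gg\log r$ and $2t^2=P|d|/\sigma_r$. Hence $B^2-\beta^2\ge\delta P$ for some fixed $\delta>0$. With $y=B-\beta$, this gives

$$y\ge\frac{\delta P}{2\beta_c}\ge\frac\delta2(\beta_c-\beta)\to\infty,\qquad c^2\le P\le\frac{2\beta_cy}\delta.$$

If $y\ge\log r$, then (D.2) and Lemma D.2(a) give $c^2\mathbb EW^2\to0$. Otherwise $\beta\sim\beta_c$, and Lemma D.2(b) gives $c^2\mathbb EW^2\le Cye^{-y^2/3}+o(1)\to0$. In both cases the noise term in (D.1) vanishes.

**Completion of Theorem 1.** Suppose $\sigma>0$. Then $\beta_c-\beta\to\infty$: this is clear if $\beta=o(\beta_c)$, and for $s=0$ it follows from $\sigma_r\le2(\ell/\sqrt r)(\beta_c-\beta)$. Apply the preceding construction and let $d$ approach $\operatorname{sign}(f_1)\min\{|f_1|,\sigma\}$.

If $\sigma=0$, repeat a single token whose value is within $1/r$ of $f_0$. Such a token exists with probability tending to one, and it gives risk $\operatorname{Var}f+o(1)$ at every temperature. □

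**Proof of Theorem 3(iii).** If $\beta-\beta_c\to-\infty$, then $\sigma_r\sim2s(\beta_c-\beta)\to\infty$. The preceding construction with $d=\theta$ has risk tending to zero.

Suppose $\beta-\beta_c\to+\infty$. Choose $y_r$ with

$$(\beta-\beta_c)+\log r\ll y_r\ll\beta,$$

and set $t^2=2\beta y_r$ and $c=d/\tau$. Since $\beta^4/r\to4s^2$,

$$\tau^2\sim\frac{8s^2y_r}\beta\to0,\qquad c^2=(1+o(1))\frac{d^2\beta}{8s^2y_r}=o(t^2),\qquad\beta-B\sim y_r.$$

By (D.2) and Lemma D.2(c), $\mathbb EW^2\le(1+o(1))y_r/\beta$. So (D.1) bounds the risk by

$$(\theta-d)^2+\frac{d^2}{8s^2}+o(1).$$

At $d=8s^2\theta/(1+8s^2)$ this equals $\theta^2/(1+8s^2)+o(1)$, which matches Theorem 3(ii). □

### Every polynomial

**Proof of Theorem 3(i) and sufficiency in Corollary 4.** Let $\ell=r^{1/2-o(1)}$ and $\beta/\beta_c\to b\in(0,1)$. By density, it suffices to treat a polynomial $f$ of degree at most $k$, where $k\ge1$.

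Put $\epsilon=r^{-1/(8k)}$ and $\tau_\alpha=\alpha\epsilon$ for $\alpha=0,\dots,k$. Solve the Vandermonde system

$$\frac1{k+1}\sum_\alpha c_\alpha\tau_\alpha^i=f^{(i)}(0),\qquad0\le i\le k.$$

Then $|c_\alpha|=O(\epsilon^{-k})=O(r^{1/8})$, and $t_\alpha=\tau_\alpha\sqrt r/\beta\le r^{1/4-1/(8k)+o(1)}$. Both are $o(\beta_c)$, so $B-\beta\sim(1-b)\beta_c$.

By Lemma D.2(a), every $S_\alpha/\mathbb ES_\alpha$ is $1+O(1/r)$ except with probability $r^{-2}$. Hence $F^\circ$ is within $o(1)$ in $L^2$ of

$$\frac{\sum_\alpha c_\alpha e^{\tau_\alpha Z}}{\sum_\alpha e^{\tau_\alpha Z}}=e^{O(\epsilon|Z|)}\Big(f(Z)+O\big(\epsilon|Z|^{k+1}e^{k\epsilon|Z|}\big)\Big).\tag{D.3}$$

The equality is Taylor's theorem, and the right side tends to $f(Z)$ in $L^2$. □

**Soft prompts do not freeze.** For any $\beta\ge1$, take $k+1$ soft tokens with keys $\tau_\alpha\sqrt r\,u/\beta$, common offset $r^{3/4}$ and values $c_\alpha$ as above. The linear map from embeddings to marks has Gram matrix $\Sigma=I+o(1)$. These marks therefore come from embeddings of norm $O(r^{3/4})\le2r$.

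The offset suppresses the self term, because $|g(Y)|+|Z|=O(\sqrt r)$ outside an event of probability $e^{-r}$. The response is then (D.3), up to $o(1)$ in $L^2$.
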